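# On Matrix Coefficients in the Fast Multiplication of a Matrix by its Transpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dumas, Pernet and Sedoglavic for $A\cdot A^\intercal$ saves a block product by using a constant matrix as a coefficient. We ask whether such coefficients, or arbitrary linear maps, can save more when a product of size $2n$ is reduced to products of size $n$. We first show that computing $A\cdot B$ still needs 7 products of a linear image of $A$ by a linear image of $B$, for every $n$ and over every field. We then consider reductions of $A\cdot A^\intercal$ to $f$ recursive calls and $g$ general products, in characteristic other than 2. If $f\ge1$ and $n\ge7$, then $f+2g\ge7$, the value reached by the known algorithm. Finally, suppose that $n\ge 3$ and that the blocks of the result are scalar combinations of the products and their transposes, the operands remaining arbitrary. Then the minimum of $f+2g$ is 7 if the field has a skew-orthogonal $n\times n$ matrix, and 8 otherwise.

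## 1 Introduction

Strassen [13] reduced the product of two $2n\times2n$ matrices to 7 products of size $n$. Hopcroft and Kerr [8], over $\mathbb F_2$, and Winograd [15], over any field, proved that 6 products do not suffice. Landsberg [10] extended this to approximate algorithms over $\mathbb C$. These lower bounds treat the blocks as indeterminates, which can only be combined with *scalar* coefficients.

The algorithm of Dumas, Pernet and Sedoglavic [5] leaves this model. It computes $A\cdot A^\intercal$ with 3 recursive calls and 2 general products, one call fewer than the classical recursion [4]. To do so it multiplies some blocks by a *skew-orthogonal* matrix $Y$, that is, one with $Y\cdot Y^\intercal=-I_n$. Over $\mathbb F_3$, for instance, no scalar can replace $Y$.

It is then natural to ask how much more can be gained by operating inside the blocks. Could other constant matrices, transpositions or rearrangements of entries remove another product, or remove one from Strassen's algorithm? Could they replace $Y$? Comparing tensor ranks does not decide this. Indeed, the exponent of matrix multiplication is below $\log_26$ [12], so for infinitely many $n$ the rank in size $2n$ is less than 6 times the rank in size $n$.

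We allow arbitrary linear maps before and after the products, and call the resulting exact identities *linear reductions* (Definition 2.1). A reduction of $A\cdot A^\intercal$ has *type* $(f,g)$ if it makes $f$ recursive calls and $g$ general products.

**Theorem 1.1.** *Consider linear reductions from size $2n$ to size $n$ over a field $\mathbb F$.*

1. *For every $\mathbb F$ and every $n\ge1$, a reduction of $A\cdot B$ uses at least 7 products.*
2. *If $\operatorname{char}\mathbb F\ne2$ and $n\ge7$, a reduction of $A\cdot A^\intercal$ of type $(f,g)$ with $f\ge1$ satisfies $f+2g\ge7$.*

In [5] the matrix $Y$ enters only the operands. The blocks of the result are scalar combinations of the products and of their transposes. We call this *scalar recombination*, and for it we determine the optimum exactly.

**Theorem 1.2.** *Let $\operatorname{char}\mathbb F\ne2$ and $n\ge3$. Among the linear reductions of $A\cdot A^\intercal$ with scalar recombination, the minimum of $f+2g$ is 7 if $\mathbb F^{n\times n}$ contains a skew-orthogonal matrix, and 8 otherwise.*

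Over $\mathbb F_3$ this minimum depends on the parity of $n$. A lower bound for one block size therefore need not hold for another.

The closest earlier result on $A\cdot A^\intercal$ is [6, Theorem 23]. It adapts de Groote's method [7] to exclude algorithms that are derived from non-commutative $2\times2$ formulas and use four products and the transpose of one of them. Over $\mathbb R$, savings have been obtained with $4\times4$ partitions [11, 9, 16], and Yang and Jang [16] bound the number of general products from below. All these bounds assume scalar coefficients.

In tensor terms, Theorem 1.1(1) says that $\langle2,2,2\rangle\otimes\langle n,n,n\rangle$ is never a restriction of six independent copies of $\langle n,n,n\rangle$. Such statements are not automatic: an auxiliary tensor can act as a catalyst for a restriction [2] (see also [3]). As in the classical lower bounds [15, 1], we work with inputs on which some operands vanish. The difficulty is that these inputs now form arbitrary subspaces, unrelated to the blocks. We show that six products would make a chain of dimension inequalities tight, and that this forces a block structure on them.

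## 2 Block algorithms encoded by subspaces

Let $V=\mathbb F^{2n}$, with its standard bilinear form $\langle\cdot,\cdot\rangle$, and let $\mathcal M=\mathbb F^{2n\times2n}$.

**Definition 2.1.** A *linear reduction of $A\cdot B$* with $m$ products is an identity
$$A\cdot B=\sum_{i=1}^m w_i\bigl(u_i(A)\cdot v_i(B)\bigr)\qquad(A,B\in\mathcal M).\tag{1}$$
A *linear reduction of $A\cdot A^\intercal$* of type $(f,g)$ is an identity
$$A\cdot A^\intercal=\sum_{i=1}^{f}w_i\bigl(u_i(A)\cdot u_i(A)^\intercal\bigr)+\sum_{j=1}^{g}w'_j\bigl(s_j(A)\cdot t_j(A)^\intercal\bigr)\qquad(A\in\mathcal M).\tag{2}$$
The *operands* $u_i,v_i,s_j,t_j:\mathcal M\to\mathbb F^{n\times n}$ and the maps $w_i,w'_j:\mathbb F^{n\times n}\to\mathcal M$ are arbitrary linear maps. The reduction (2) has *scalar recombination* if it expresses each $n\times n$ block of the result as an $\mathbb F$-linear combination of the $f+g$ products and their transposes.

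**Example 2.2** ([5, Algorithm 2]). Let $Y$ be skew-orthogonal and set
$$S_1=(A_{21}-A_{11})Y,\quad S_2=A_{22}-A_{21}Y,\quad S_3=S_1-A_{22},\quad S_4=S_3+A_{12}.$$
Form the products
$$P_1=A_{11}A_{11}^\intercal,\quad P_2=A_{12}A_{12}^\intercal,\quad P_3=A_{22}S_4^\intercal,\quad P_4=S_1S_2^\intercal,\quad P_5=S_3S_3^\intercal.$$
The blocks of $C=A\cdot A^\intercal$ are
$$C_{11}=P_1+P_2,\quad C_{21}=P_1+P_3+P_4+P_5,\quad C_{22}=P_1+P_4+P_4^\intercal+P_5.$$
This is a reduction of type $(3,2)$ with scalar recombination.

For subspaces $P,R\subseteq V$, we denote by $P\otimes R\subseteq\mathcal M$ the span of the matrices $pr^\intercal$ with $p\in P$ and $r\in R$. We call it a *square* if $\dim P=\dim R=n$. The *hook* of this square is $P\otimes V+V\otimes R$, which has dimension $3n^2$.

For a subspace $X\subseteq\mathcal M$, let $\operatorname{col}X$ and $\operatorname{row}X$ be the spans of the columns and of the rows of its elements. Thus $X\subseteq\operatorname{col}X\otimes\operatorname{row}X$. A product of two subspaces always means the span of the products of their elements.

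### 2.1 Six products force a block structure

Suppose that (1) holds with $m=6$; shorter reductions are padded with zero terms. For $J\subseteq\{1,\dots,6\}$, with complement $\bar J$, put
$$X_J=\bigcap_{i\in J}\ker u_i,\qquad Y_J=\bigcap_{i\in J}\ker v_i,\qquad O_J=\sum_{i\in J}O_i,\quad\text{where } O_i=\operatorname{im}w_i.$$
In particular $X_\emptyset=Y_\emptyset=\mathcal M$. On $X_J\times Y_{J'}$ the products indexed by $J\cup J'$ vanish, so
$$X_J\cdot Y_{J'}\subseteq O_{\overline{J\cup J'}}.\tag{3}$$

**Lemma 2.3.** *If $|J|=3$, then $X_J$ and $Y_J$ are squares and $O_{\bar J}$ is the hook of $\operatorname{col}X_J\otimes\operatorname{row}Y_J$. In particular, every $O_i$ has dimension $n^2$, and any three of them are in direct sum.*

*Proof.* Let $a,b,c,d$ be the dimensions of $\operatorname{col}X_J$, $\operatorname{row}X_J$, $\operatorname{col}Y_J$ and $\operatorname{row}Y_J$. Since $X_J$ and $Y_J$ have dimension at least $4n^2-3n^2$, we have $ab\ge n^2$ and $cd\ge n^2$. By (3),
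$$\operatorname{col}X_J\otimes V+V\otimes\operatorname{row}Y_J=X_J\cdot\mathcal M+\mathcal M\cdot Y_J\subseteq O_{\bar J}.\tag{4}$$
Comparing codimensions gives $(2n-a)(2n-d)\ge n^2$. The arithmetic-geometric mean inequality now yields
$$a+b\ge2n,\qquad c+d\ge2n,\qquad(2n-a)+(2n-d)\ge2n.\tag{5}$$
Their sum is $b+c\ge2n$. The same holds for $\bar J$, say $\bar b+\bar c\ge2n$.

On the other hand, (3) gives $X_J\cdot Y_{\bar J}=X_{\bar J}\cdot Y_J=0$, whence $b+\bar c\le2n$ and $\bar b+c\le2n$. All the inequalities in (5) are therefore equalities, and $a=b=c=d=n$. So $X_J$ and $Y_J$ are squares. The left side of (4) then has dimension $3n^2$, and the inclusion is an equality. ∎

**Lemma 2.4.** *Among any three of the $O_i$, one is a square whose hook contains the other two.*

*Proof.* Let $\bar J$ index the three spaces, and put $P=\operatorname{col}X_J$ and $R=\operatorname{row}Y_J$. Since $X_{\bar J}$ has codimension $3n^2$, the map $(u_i)_{i\in\bar J}$ is onto. Hence $\mathcal M=\sum_{i\in\bar J}X_{\bar J\setminus i}$, and likewise for $Y$.

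As $X_J$ and $Y_J$ are squares, there are subspaces $G_i,H_i\subseteq V$ such that
$$X_J\cdot Y_{\bar J\setminus i}=P\otimes G_i,\qquad X_{\bar J\setminus i}\cdot Y_J=H_i\otimes R.$$
Both spaces lie in $O_i$ by (3). The three $O_i$ are in direct sum, so
$$P\otimes V=\bigoplus_{i\in\bar J}P\otimes G_i,\qquad V\otimes R=\bigoplus_{i\in\bar J}H_i\otimes R.$$
In particular $V=\bigoplus G_i=\bigoplus H_i$. An element of $P\otimes R$ has a unique decomposition along the $O_i$, and therefore
$$P\otimes R=\bigoplus_{i\in\bar J}(P\cap H_i)\otimes(R\cap G_i).$$
Put $p_i=\dim(P\cap H_i)$ and $r_i=\dim(R\cap G_i)$. Then $\sum p_ir_i=n^2$, while $\sum p_i\le n$ and $\sum r_i\le n$. Hence $p_i=r_i=n$ for some $i$. For this index $O_i=P\otimes R$, and its hook is $O_{\bar J}$. ∎

### 2.2 Seven products are necessary

*Proof of Theorem 1.1(1).* Call two squares *aligned* if they have the same left factor or the same right factor. A square contained in the hook of $P\otimes R$ has zero image in $(V/P)\otimes(V/R)$, so it is aligned with $P\otimes R$.

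By Lemma 2.4, at most two of the $O_i$ are not squares. Take three that are. One of them is aligned with the other two. It shares its left factor with one and its right factor with the other, since otherwise the three would lie in a space of dimension $2n^2$. The $O_i$ are distinct, so these last two squares are not aligned. Renumber them $O_1=P_1\otimes R_1$ and $O_2=P_2\otimes R_2$.

Now apply Lemma 2.4 to $O_1,O_2,O_i$, for $3\le i\le6$. The square that it provides is neither $O_1$ nor $O_2$. Hence $O_i$ is a square aligned with both, and it equals $P_1\otimes R_2$ or $P_2\otimes R_1$. This leaves two values for four distinct spaces, a contradiction. ∎

**Remark 2.5.** The proof uses only (3) and dimensions. Relation (3) still holds if the $i$-th term of (1) is an arbitrary function of $(u_i(A),v_i(B))$ with values in $O_i$: take the alternating sum of (1) at $(x,y)$, $(x,0)$, $(0,y)$ and $(0,0)$. Consider then six processors that each receive $n^2$ linear forms in $A$ and $n^2$ in $B$, and each return $n^2$ field elements. Whatever they compute, $A\cdot B$ is not a linear function of their answers.

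### 2.3 Conjugate transpose

Let $\mathbb K/\mathbb F$ be a separable quadratic extension, and let $A^*$ denote the conjugate transpose over $\mathbb K$.

**Corollary 2.6.** *Suppose that (2) holds over $\mathbb K$ with $*$ in place of $\intercal$, with $\mathbb K$-linear operands and $\mathbb F$-linear maps $w_i,w'_j$. Then $f+2g\ge7$, for every $n\ge1$.*

*Proof.* An $\mathbb F$-linear function of a matrix $Z$ is the sum of a $\mathbb K$-linear function of $Z$ and one of $Z^*$. Thus $A\cdot A^*$ is a $\mathbb K$-linear function of the $f+2g$ matrices $u_iu_i^*$, $s_jt_j^*$ and $t_js_j^*$. A sesquilinear map is determined by its values on the diagonal. The same identity therefore computes $A\cdot B^*$ when the right operands are evaluated at $B$. Replacing $B$ by $B^*$ gives a reduction (1) over $\mathbb K$ with $f+2g$ products. ∎

Over finite fields this bound is attained [5, §3.2].

## 3 Lower bound for $2\times2$-block recursive SYRK

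From now on $\operatorname{char}\mathbb F\ne2$ and $n\ge2$. The argument of Corollary 2.6 fails for the plain transpose, because polarization only gives the symmetrized product
$$x\circ y=xy^\intercal+yx^\intercal.$$
We use this notation for vectors as well. If symmetric matrices are identified with quadratic polynomials, then $p\circ v$ corresponds to the product of the linear polynomials $p$ and $v$.

For $X\subseteq\mathcal M$ we have $X\circ\mathcal M=\operatorname{col}X\circ V$. If $\dim P=p$, then $P\circ V$ has dimension $h(p)=2np-\binom p2$. The function $h$ is strictly increasing for $0\le p\le2n$, and
$$h(n)=n^2+\tbinom{n+1}2,\qquad h(n+1)=3\tbinom{n+1}2.\tag{6}$$

Suppose that (2) holds with $f\ge1$ and $f+2g\le6$. After adding zero recursive calls, its type is $(2,2)$, $(4,1)$ or $(6,0)$. We may symmetrize the values of $w_i$ and $w'_j$, and restrict each $w_i$ to symmetric matrices. The polarized identity is bilinear, so in this section we may also take $\mathbb F$ algebraically closed.

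For a product $i$ of either kind, let $K_i$ be the common kernel of its operands and let $O_i$ be the image of its output map. Thus $\dim O_i\le\binom{n+1}2$ for a recursive call and $\dim O_i\le n^2$ for a general product. With $K_J=\bigcap_{i\in J}K_i$ and $O_J=\sum_{i\in J}O_i$, polarizing (2) gives
$$K_J\circ K_{J'}\subseteq O_{\overline{J\cup J'}}.\tag{7}$$

A *half* is a set made either of one general product and one recursive call (a *mixed* half), or of three recursive calls (a *pure* half). The complement of a half is a half. A half has three operands, so $\dim K_J\ge n^2$. By (7) we have $\operatorname{col}K_J\circ V\subseteq O_{\bar J}$, and (6) gives
$$\dim\operatorname{col}K_J\le\begin{cases}n&\text{if $\bar J$ is mixed,}\\ n+1&\text{if $\bar J$ is pure.}\end{cases}\tag{8}$$

### 3.1 Kernels of complementary halves

For $K\subseteq\mathcal M$ and $v\in V$, write $K(v)=\{x^\intercal v:x\in K\}$.

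**Lemma 3.1.** *Let $J$ be a half, $K=K_J$ and $K'=K_{\bar J}$. Then $K(v)$ and $K'(v)$ have dimension at most $n$ for every $v$. Moreover, up to exchanging $J$ and $\bar J$, one of the following holds:*

1. *$K=P\otimes R$ and $K'=P'\otimes R^\perp$ are squares;*
2. *$\bar J$ is pure, $\dim\operatorname{col}K=n+1$, and $2n\dim\operatorname{row}K+\dim K'\le3n^2+2n$.*

*Proof.* Let $P=\operatorname{col}K$ and $p=\dim P$. Let $\kappa_1$ be the largest dimension of $K(v)$. Let $\kappa_1+\kappa_2$ be the largest dimension of
$$K(v,v')=\{(x^\intercal v,x^\intercal v'):x\in K\}.$$
These maxima are reached on dense open sets, and $\kappa_2\le\kappa_1$. Define $p',\kappa'_1,\kappa'_2$ in the same way for $K'$.

Choose $v_1$ with $\dim K(v_1)=\kappa_1$ and extend it to a basis $v_1,\dots,v_p$ of $V/P^\perp$. An element $x\in K$ is determined by the vectors $x^\intercal v_j$. On the subspace where $x^\intercal v_1=0$, each of the others ranges over at most $\kappa_2$ dimensions. Hence
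$$n^2\le\dim K\le\kappa_1+(p-1)\kappa_2.\tag{9}$$
Since $p\le n+1$, this forces $\kappa_1\ge n$, and likewise $\kappa'_1\ge n$.

By (7) we have $K\circ K'=0$. As $v^\intercal(x\circ y)v=2\langle x^\intercal v,y^\intercal v\rangle$, the spaces $K(v)$ and $K'(v)$ are orthogonal. Thus $\kappa_1=\kappa'_1=n$, and $K'(v)=K(v)^\perp$ for generic $v$.

Suppose first that $\kappa_2=n$ (the case $\kappa_2'=n$ is symmetric). For generic $(v,v')$ we have $K(v,v')=K(v)\times K(v')$. Then $K(v)+K(v')=K(v+v')$ has dimension at most $n$, so $K(v)=K(v')$. Hence $K(v)$ is a fixed space $R$ of dimension $n$ for generic $v$. It follows that $\operatorname{row}K=R$ and $\operatorname{row}K'=R^\perp$. If $p,p'\le n$, we are in case 1. Otherwise we may assume $p=n+1$. Then case 2 holds by (8), since $\dim K'\le n(n+1)$.

Suppose now that $\kappa_2,\kappa'_2\le n-1$. Then (9) forces
$$p=p'=n+1,\qquad\kappa_2=\kappa'_2=n-1,\qquad\dim K=\dim K'=n^2,$$
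and both halves are pure. Generically $K(v,v')$ is a hyperplane of $K(v)\times K(v')$, so $K(v+v')$ has codimension at most 1 in $K(v)+K(v')$. Hence $\dim(K(v)+K(v'))\le n+1$ for generic pairs, and by semicontinuity for all pairs.

Spaces of dimension $n$ that pairwise span at most $n+1$ dimensions either lie in a common space of dimension $n+1$ or contain a common space of dimension $n-1$. Apply this to the generic $K(v)$. In the first case $\dim\operatorname{row}K\le n+1$, and in the second $\dim\operatorname{row}K'\le n+1$. Either way case 2 holds, up to the exchange. ∎

Case 2 comes from the diagonal entries of the three recursive calls, which leave some slack in (8). It disappears when the blocks are large enough.

**Proposition 3.2** (Appendix A). *If $n\ge7$, case 2 of Lemma 3.1 does not occur.*

### 3.2 What a recursive call can contribute

Assume case 1, so that $K_J=P\otimes R$ and $K_{\bar J}=P'\otimes R^\perp$. Since $K_{\bar J}$ has codimension $3n^2$, the three operands of $\bar J$ are jointly onto. For $i\in\bar J$, let $H_i$ be the span of the vectors $yr$ with $y\in K_{\bar J\setminus i}$ and $r\in R$. The spaces $K_{\bar J\setminus i}$ span $\mathcal M$, and $(pr^\intercal)\circ y=p\circ(yr)$. Together with (7), this gives
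$$V=\sum_{i\in\bar J}H_i,\qquad P\circ H_i\subseteq O_i.\tag{10}$$

**Lemma 3.3.** *If $i\in\bar J$ is a recursive call, then $H_i\subseteq P$ or $\dim H_i=1$.*

*Proof.* For nonzero $z,e\in\mathbb F^n$, choose $y\in K_{\bar J\setminus i}$ with $u_i(y)=ze^\intercal$, and put $L(z,e)=yR$. These matrices $y$ span $K_{\bar J\setminus i}$ modulo $K_{\bar J}$, and $K_{\bar J}$ annihilates $R$. Hence the spaces $L(z,e)$ span $H_i$.

For $x\in K_J$, only the call $i$ contributes to $x\circ y$, so $x\circ y=w_i\bigl(z\circ(u_i(x)e)\bigr)$. Therefore
$$P\circ L(z,e)\subseteq w_i(z\circ\mathbb F^n).$$
Let $\ell\in L(z,e)$ be nonzero. Both $P\circ\ell$ and $z\circ\mathbb F^n$ have dimension $n$. So $w_i$ maps $z\circ\mathbb F^n$ bijectively onto $P\circ\ell$.

Suppose that some $\ell\in L(z,e)$ is not in $P$, and let $\ell'\in L(z',e')$ be nonzero. The matrix $w_i(z\circ z')$ is nonzero and lies in both $P\circ\ell$ and $P\circ\ell'$. Thus $p\circ\ell=p'\circ\ell'\ne0$ for some $p,p'\in P$. By unique factorization of polynomials, $\ell$ is proportional to $p'$ or to $\ell'$. The first is excluded, so $H_i=\mathbb F\ell$. ∎

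### 3.3 Excluding the three types

**Proposition 3.4.** *For $n\ge2$ there is no linear reduction of type $(2,2)$.*

*Proof.* Name the general products $1,2$ and the recursive calls $a,b$. All halves are mixed, so case 1 of Lemma 3.1 always holds. Take $J=\{1,a\}$ and $P=\operatorname{col}K_J$. By (10),
$$P\circ V=P\circ H_2+P\circ H_b\subseteq O_2+O_b.$$
By (6) this inclusion is an equality, and $P\circ H_b=O_b$ has dimension $\binom{n+1}2>n$. Lemma 3.3 then gives $H_b\subseteq P$, and so $O_b=P\circ P$.

This last equality determines $P$. The same argument with $J=\{2,a\}$ thus yields the same space $P$, and shows that $O_1\subseteq P\circ V$. By (7),
$$\operatorname{col}K_a\circ V\subseteq O_1+O_2+O_b=P\circ V.$$
Hence $\dim\operatorname{col}K_a\le n$ and $\dim K_a\le2n^2$. But $K_a$ is the kernel of a single operand, so its dimension is at least $3n^2$. ∎

*Proof of Theorem 1.1(2).* Only the types $(4,1)$ and $(6,0)$ remain, and both have a pure half $\bar J$. By Proposition 3.2 we are in case 1 of Lemma 3.1. By (10) and Lemma 3.3, the space $V$ is spanned by $P$ and at most three vectors. Thus $2n\le n+3$, which is false for $n\ge7$. ∎

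**Remark 3.5.** Some lower limit on $n$ is needed. For $n=1$, the Gram matrix of two rows $a,b\in\mathbb F^2$ is determined by $\langle a,a\rangle$, $\langle b,b\rangle$ and $\langle a+b,a+b\rangle$. This is a reduction of type $(6,0)$. We do not claim that 7 is the least valid threshold.

**Remark 3.6.** The hypothesis $f\ge1$ leaves out one type only, namely $(0,3)$. Over $\mathbb R$ this type is impossible, since the three left operands would vanish on some $A\ne0$, giving $A\cdot A^\intercal=0$. It is also impossible with scalar recombination (Lemma 4.3). We do not know whether it is impossible in general for $n\ge2$.

## 4 Skew-orthogonal matrices are necessary for scalar recombination

We return to the original field $\mathbb F$ and use the following criterion.

**Lemma 4.1.** *If $\langle e,e\rangle=0$ on a subspace of $V$ of dimension $n$, then $\mathbb F^{n\times n}$ contains a skew-orthogonal matrix.*

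*Proof.* After permuting coordinates, the subspace is the row space of a matrix $(I_n\mid Y)$. The bilinear form vanishes on it, so $I_n+Y\cdot Y^\intercal=0$. ∎

The *support* of a quadratic form is the smallest space of linear forms in which it can be written. Its dimension is the rank of the form. If the supports of $q$ and $q'$ meet in dimension $d$, then
$$\operatorname{rank}(q-q')\ge\operatorname{rank}q+\operatorname{rank}q'-2d.\tag{11}$$
Indeed, $q-q'$ is obtained by restricting the orthogonal sum of the nondegenerate parts of $q$ and $-q'$ to a subspace of codimension $d$.

Consider a reduction with scalar recombination. Let $A_1,A_2\in\mathbb F^{n\times2n}$ be the block rows of $A$, and put $\tilde A=(A_1\mid A_2)$. We omit the argument $A$ of the operands and write $x\wedge y=xy^\intercal-yx^\intercal$. Separating symmetric and skew-symmetric parts gives scalars $\nu_j$, and linear forms $\lambda_i,\mu_j$ on the symmetric $2\times2$ matrices $c$, such that
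$$\tilde A\,(c\otimes I_{2n})\,\tilde A^\intercal=\sum_{i=1}^f\lambda_i(c)\,u_iu_i^\intercal+\sum_{j=1}^g\mu_j(c)\,s_j\circ t_j,\tag{12}$$
$$A_1\wedge A_2=\sum_{j=1}^g\nu_j\,s_j\wedge t_j.\tag{13}$$
The skew-symmetric part is also used in [16, §6] to eliminate the recursive calls, for operands with scalar coefficients.

An off-diagonal entry of the left side of (13) is a quadratic form of rank $8n$. Each term on the right contributes rank at most $4n$. Hence
$$g\ge2.\tag{14}$$

### 4.1 Two general products

**Lemma 4.2.** *If $n\ge3$, $g=2$ and $f\le3$, then $\mathbb F^{n\times n}$ contains a skew-orthogonal matrix.*

*Proof.* We first show that $\tilde B=(s_1\mid t_1\mid s_2\mid t_2)$ equals $\tilde AT$ for a constant invertible matrix $T$.

Let $D_k$ be the span of the $4n$ entries of row $k$ of $\tilde A$, seen as linear forms on $\mathcal M$. For $k\ne l$, the entry $(k,l)$ of (13) has support $D_k\oplus D_l$. It is also a quadratic form in the $8n$ entries of rows $k$ and $l$ of $\tilde B$. These entries are therefore a basis of $D_k\oplus D_l$, and $\nu_1\nu_2\ne0$.

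Using two values of $l$, we see that the entries of row $k$ of $\tilde B$ are a basis of $D_k$. So this row is row $k$ of $\tilde A$ multiplied by an invertible matrix $T_k$. Put
$$\epsilon=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Omega=\epsilon\otimes I_{2n},\quad\Omega'=\operatorname{diag}(\nu_1\epsilon\otimes I_n,\ \nu_2\epsilon\otimes I_n).$$
Equation (13) says that $T_k\Omega'T_l^\intercal=\Omega$ for all $k\ne l$. As $n\ge3$, all the $T_k$ are equal to one matrix $T$.

The second sum in (12) is now $\tilde AN(c)\tilde A^\intercal$, where
$$N(c)=T\operatorname{diag}\bigl(\mu_1(c)\,\sigma\otimes I_n,\ \mu_2(c)\,\sigma\otimes I_n\bigr)\,T^\intercal.$$
Since $\sigma\epsilon^{-1}$ is diagonal, so are all the matrices $T^{-1}N(c)\Omega^{-1}T$. They commute, and hence
$$N(c)\,\Omega^{-1}N(c')=N(c')\,\Omega^{-1}N(c).\tag{15}$$
We exploit this commutation in the manner of Strassen [14].

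Let the first row of $\tilde A$ be $x^\intercal$, with $x\in\mathbb F^{4n}$, and let its other rows be zero. By the entry $(1,1)$ of (12), the form $x^\intercal(c\otimes I_{2n}-N(c))x$ depends only on the first rows of the $u_i$. These are at most $3n$ linear forms in $x$, and they do not depend on $c$. Their common kernel $Z$ has dimension at least $n$, and
$$N(c)x=(c\otimes I_{2n})x\qquad\text{for all } x\in Z \text{ and all symmetric } c.\tag{16}$$

Choose a symmetric $c_0\ne0$ with $\mu_1(c_0)=\mu_2(c_0)=0$. By (16) we have $Z\subseteq\ker c_0\otimes V$. Thus $Z=\xi\otimes E$ for some nonzero $\xi\in\mathbb F^2$ and some $E\subseteq V$ with $\dim E\ge n$. For $e\in E$ and $x=\xi\otimes e$, equation (16) gives
$$x^\intercal N(c)\,\Omega^{-1}N(c')\,x=\bigl((c\xi)^\intercal\epsilon^{-1}(c'\xi)\bigr)\,\langle e,e\rangle.$$
The left side is symmetric in $(c,c')$ by (15), and the right side is antisymmetric. Both are therefore zero. Since $c\xi$ and $c'\xi$ range over all of $\mathbb F^2$, we get $\langle e,e\rangle=0$, and Lemma 4.1 applies. ∎

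### 4.2 Three general products

**Lemma 4.3.** *If $n\ge2$, $g=3$ and $f\le1$, then $f=1$ and $\mathbb F^{n\times n}$ contains a skew-orthogonal matrix.*

*Proof.* Let $u$ be the operand of the recursive call, with $u=0$ if $f=0$. For each $j$ choose a symmetric $c_j\ne0$ at which the two forms $\mu_k$ with $k\ne j$ vanish.

At $c=c_j$, a diagonal entry of (12) has rank $2n\operatorname{rank}c_j$ on the left. On the right its rank is at most $3n$, and at most $n$ if $\mu_j(c_j)=0$. Hence $c_j$ has rank one and $\mu_j(c_j)\ne0$. In particular, the $c_j$ are pairwise non-proportional.

Write $c_j$ as a multiple of $\xi_j\xi_j^\intercal$, scaling the vectors so that $\xi_3=\xi_1+\xi_2$. Put $B_j=\xi_{j,1}A_1+\xi_{j,2}A_2$. Then $B_3=B_1+B_2$, and (12) gives
$$B_jB_j^\intercal-\alpha_j\,uu^\intercal=\beta_j\,s_j\circ t_j\qquad(j=1,2,3)\tag{17}$$
for some scalars $\alpha_j$ and $\beta_j\ne0$. If $f=0$, we take $\alpha_j=1$.

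Suppose that some $\alpha_j$ is zero, so that $f=1$. Restrict $A$ to a subspace that maps bijectively to the first row $e\in V$ of $B_j$. The first row of $s_j$ vanishes for $e$ in a subspace of dimension at least $n$. There $\langle e,e\rangle=0$ by (17), and Lemma 4.1 concludes.

It remains to exclude $\alpha_1\alpha_2\alpha_3\ne0$. Fix a row index $k$. Let $U$ be the support of the entry $(k,k)$ of $uu^\intercal$, and let $\rho=\dim U\le n$. Let $D_j$ be the span of the entries of row $k$ of $B_j$.

The entry $(k,k)$ of (17) has rank at most $2n$. By (11), its rank is at least $2n+\rho-2\dim(U\cap D_j)$. So $\dim(U\cap D_j)\ge\rho/2$. The $D_j$ meet pairwise in zero, so equality holds for every $j$. This has two consequences.

- The entry $(k,k)$ of (17) has rank exactly $2n$. The entries of row $k$ of $s_j$ and $t_j$ thus span its support, and lie in $D_j+U$.
- We have $U=(U\cap D_1)\oplus(U\cap D_2)$. The space $U\cap D_j$ consists of the inner products of row $k$ of $B_j$ with the vectors of some $E_j\subseteq V$ of dimension $\rho/2$. From $B_3=B_1+B_2$ we get $E_3\subseteq E_1\cap E_2$, so $E_1=E_2=E_3$.

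Put $W_k=E_1^\perp$, a space of dimension at least $3n/2$. When row $k$ of $B_1$ and row $k$ of $B_2$ lie in $W_k$, all the forms of $U$ vanish. Row $k$ of $s_j$ and row $k$ of $t_j$ are then linear functions of row $k$ of $B_j$.

Now let the first rows $a_1,a_2$ of $B_1,B_2$ range over $W_1$, and their second rows $b_1,b_2$ over $W_2$. Since $B_1\wedge B_2$ is a multiple of $A_1\wedge A_2$, the entry $(1,2)$ of (13) gives bilinear forms $q_j$ with
$$\langle a_1,b_2\rangle-\langle a_2,b_1\rangle=q_1(a_1,b_1)+q_2(a_2,b_2)+q_3(a_1+a_2,\,b_1+b_2).$$
Setting $a_2=b_1=0$ shows that $q_3=\langle\cdot,\cdot\rangle$ on $W_1\times W_2$. Setting $a_1=b_2=0$ shows that $q_3=-\langle\cdot,\cdot\rangle$ there. Hence $W_1\perp W_2$, which is impossible because $\dim W_1+\dim W_2\ge3n$. ∎

*Proof of Theorem 1.2.* Suppose that $f+2g\le7$. By (14), either $g=2$ and $f\le3$, or $g=3$ and $f\le1$. In both cases a skew-orthogonal matrix exists, by Lemmas 4.2 and 4.3. Moreover $f+2g=7$, by Proposition 3.4 in the first case and by Lemma 4.3 in the second.

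Conversely, Example 2.2 reaches 7 whenever a skew-orthogonal matrix exists. The classical recursion has type $(4,2)$ and scalar recombination, and reaches 8 over every field. ∎

## 5 Consequences for complexity bounds

Table 1 specializes Theorem 1.2. When $-1$ is a square, $Y=\sqrt{-1}\,I_n$ is skew-orthogonal. Over finite fields, [5, §3.1] constructs such a matrix for every even $n$. For odd $n$, the relation $\det(Y)^2=(-1)^n$ forces $-1$ to be a square.

| Field | $n$ even | $n$ odd |
|---|---|---|
| $\mathbb C$, or $\mathbb F_q$ with $q\equiv1\bmod4$ | 7 | 7 |
| $\mathbb F_q$ with $q\equiv3\bmod4$ | 7 | 8 |
| $\mathbb Q$, $\mathbb R$ | 8 | 8 |

*Table 1: Minimum of $f+2g$ with arbitrary linear operands and scalar recombination, for $n\ge3$.*

The second line shows that the padding used in [5] for odd dimensions cannot be avoided by a better choice of operands.

The quantity $f+2g$ controls the leading term of the cost. Suppose that reductions of a fixed type $(f,g)$, with $f\le6$, are applied at every level above some threshold. Suppose also that the general products use Strassen's algorithm, with $\mathrm{MM}(n)=n^{\log_27}$ multiplications for $n$ a power of two. Not counting the linear maps, the cost satisfies $T(2n)=f\,T(n)+g\,\mathrm{MM}(n)$. Hence $T(n)/\mathrm{MM}(n)$ tends to $g/(7-f)$.

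**Corollary 5.1.** *In characteristic other than 2, every such recursion with $1\le f\le6$ has $g/(7-f)\ge1/2$. The algorithm of [5] attains this value over $\mathbb C$ and in odd characteristic. Over $\mathbb R$, every such recursion with scalar recombination has $g/(7-f)\ge4/7$.*

*Proof.* Theorem 1.1(2) gives $2g\ge7-f$. Over $\mathbb R$, Theorem 1.2 gives $2g\ge8-f$, and $(8-f)/(14-2f)\ge4/7$ for $0\le f\le6$. ∎

In particular, the ratio $18/35$ obtained over $\mathbb R$ with a $4\times4$ partition in [16] cannot be matched by a recursion of this form with scalar recombination, whatever matrix coefficients its operands use.

## A Appendix: proof of Proposition 3.2

Assume case 2 of Lemma 3.1. Number the recursive calls of $\bar J$ as $1,2,3$, and let $P=\operatorname{col}K$. For each of these calls put
$$\rho_i=\max_{z\in\mathbb F^n}\ \dim\{u_i(x)^\intercal z:x\in K\}.$$
We bound $\rho_1+\rho_2+\rho_3$ from above and from below.

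Since $\dim P=n+1$, equations (6) and (7) show that $P\circ V=O_1\oplus O_2\oplus O_3$ and that $w_1,w_2,w_3$ are injective. So for each $i$ and each $z\in\mathbb F^n$ we can choose a symmetric matrix $S_{i,z}\in\mathcal M$ with the following properties:

- $\operatorname{Trace}(S_{i,z}\,w_i(N))=z^\intercal Nz$ for every symmetric $N$;
- the form $\operatorname{Trace}(S_{i,z}\,\cdot\,)$ vanishes on the two other spaces $O_j$.

For fixed $i$, these forms span a space of dimension $\binom{n+1}2$ in the dual of $P\circ V$. Taken over all $i$, they span that dual.

For $x\in K$ and $y\in\mathcal M$ we have $x\circ y=\sum_{j=1}^3w_j(u_j(x)\circ u_j(y))$. Pairing with $S_{i,z}$ and letting $y$ vary gives
$$S_{i,z}\,x=u_i^\dagger\bigl(zz^\intercal u_i(x)\bigr)\qquad(x\in K),\tag{18}$$
where $u_i^\dagger$ is the adjoint of $u_i$ for the Frobenius bilinear forms.

*Upper bound.* Let $z$ run through a basis of $\mathbb F^n$ made of vectors that reach the maximum $\rho_i$. The matrices $zz^\intercal u_i(x)$ with $x\in K$ then span a space $L_i$ of dimension $n\rho_i$. By (18), the map $(N_1,N_2,N_3)\mapsto\sum_iu_i^\dagger(N_i)$ sends $L_1\times L_2\times L_3$ into $V\otimes\operatorname{row}K$. This map is the adjoint of $(u_1,u_2,u_3)$, so its kernel has dimension $\dim K'-n^2$. Hence
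$$n(\rho_1+\rho_2+\rho_3)\le2n\dim\operatorname{row}K+\dim K'-n^2\le2n^2+2n.\tag{19}$$

*Lower bound.* By (18), the space $S_{i,z}K$ has dimension at most $\rho_i$. Therefore
$$\dim K(v)\le\rho_i\qquad\text{for every column $v$ of $S_{i,z}$.}\tag{20}$$
Let $P_i=\{p\in P:S_{i,z}\,p=0\text{ for all }z\}$, and write $\dim P_i=n+1-d_i$. As $z$ varies, the columns of the $S_{i,z}$ span a subspace of dimension $d_i$ in $V/P^\perp$, namely the annihilator of $P_i$.

The forms defined by the $S_{i,z}$ vanish on $P_i\circ V$. Since all the forms together span the dual of $P\circ V$, we get $P_1\cap P_2\cap P_3=0$. So the columns of the three families span $V/P^\perp$. For each $i$, the same vanishing gives
$$\tbinom{n+1}2\le h(n+1)-h(n+1-d_i)=nd_i+\tbinom{d_i}2.$$
If $d_i\le n/3$, the right side would be at most $7n^2/18$. Hence $d_i>n/3$.

Choose among these columns a basis $v_1,\dots,v_{n+1}$ of $V/P^\perp$ whose first $d_i$ vectors come from the call $i$. An element $x\in K$ is determined by the vectors $x^\intercal v_k$. By (20) and Lemma 3.1,
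$$n^2\le\dim K\le\sum_{k=1}^{n+1}\dim K(v_k)\le d_i\rho_i+(n+1-d_i)\,n.$$
Thus $d_i(n-\rho_i)\le n$, and so $\rho_i\ge n-2$ for every $i$. Moreover some $\rho_i$ equals $n$, since otherwise (20) would bound the middle sum by $(n+1)(n-1)<n^2$.

Therefore $\rho_1+\rho_2+\rho_3\ge3n-4$. Together with (19), this gives $3n-4\le2n+2$, that is, $n\le6$. ∎
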